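# WORST-CASE SPECTRA OF TREE PRECONDITIONERS WITHIN $k$ EXCHANGES OF A MAXIMUM SPANNING TREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the normal equations of an interior point method on a connected network with $m+1$ nodes and $n>m$ arcs. The preconditioner is a spanning tree obtained from a maximum spanning tree by exchanging at most $k$ arcs. For $1\le j\le\min\{m,n-m\}$ and $0\le k\le\min\{m,n-m\}$, we prove that the smallest attainable $j$th largest eigenvalue of the preconditioned matrix is, in the worst case, $1+\Theta\big(m(n-m)/(j(j+k))\big)$. The upper bound holds for all positive arc weights. It is an existence result, and the tree depends on $j$ and $k$. A polynomial algorithm attains the bound up to a factor $O(\log(k+2))$. We also bound the condition number for the diagonally compensated maximum spanning tree preconditioner, with parameter in $[0,2]$, by $1+6\rho m(n-m)$. Here $\rho$ is the ratio of the largest nontree weight to the smallest tree weight.

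**Key words.** Interior point method, network flows, conjugate gradient, preconditioners, spanning trees, basis exchange.

## 1. Introduction.

Interior point methods for the minimum cost network flow (MCNF) problem obtain their search directions from systems

$$A\Theta A^\top x=b. \tag{1.1}$$

Here $A$ is the $m\times n$ node-arc incidence matrix of a connected network with one row deleted, and $\Theta$ is a diagonal matrix of positive arc weights. These systems are commonly solved by the preconditioned conjugate gradient (PCG) algorithm. For a set of arcs $\mathcal H$, write $L_{\mathcal H}=A_{\mathcal H}\Theta_{\mathcal H}A_{\mathcal H}^\top$, and let $L=A\Theta A^\top$. Let $\mathcal T$ be a maximum spanning tree and $\bar{\mathcal T}$ its complement. The matrix

$$M=L_{\mathcal T}+\phi\,\mathrm{diag}(L_{\bar{\mathcal T}}) \tag{1.2}$$

is the maximum spanning tree (MST) preconditioner [12] when $\phi=0$, and its diagonally compensated (DCMST) version [10] when $\phi>0$.

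Put $p=n-m$, and let $\rho$ be the largest weight in $\bar{\mathcal T}$ divided by the smallest weight in $\mathcal T$. Júdice, Patrício, Portugal, Resende and Veiga [7, Theorem 5.2] bound the condition number $\kappa(M^{-1}L)$ for $0\le\phi\le2$. Their bound is $1+\rho mp$ for $\phi=0$, and in general they reduce it to

$$\big(1+\rho m(m-1)p\big)(1+\rho mp). \tag{1.3}$$

For $\phi=0$, Monteiro, O'Neal and Tsuchiya [11] obtain the bound $m(p+1)$, which is independent of $\Theta$. A bound of order $mn$ goes back to Vaidya (see [3]).

Better bounds are available if the maximum spanning tree is abandoned. Boman and Hendrickson [4] bound the condition number by the total stretch of the tree, and Spielman and Woo [14] bound the $j$th largest eigenvalue by the total stretch divided by $j$. With the trees of Hajiaghayi [6], whose stretch has optimal order, this gives $O(n\log(m+1)/j)$. These results place no limit on the number of arcs of $\mathcal T$ that are replaced. Trees of small average distortion that are close to a minimum spanning tree in total length are studied in [2]. Preconditioners with additional or reweighted arcs [3, 8, 13] form a larger class, which we do not consider.

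We determine how much can be gained by exchanging a given number of arcs of $\mathcal T$, that is, by a given number of pivots on the basis $A_{\mathcal T}$. Let $1\le j\le\min\{m,p\}$ and $0\le k\le\min\{m,p\}$, and let $\lambda_j$ denote the $j$th largest eigenvalue. Our main result is

$$1+\frac{1}{64}\,\frac{mp}{j(j+k)}\ \le\ \sup\ \min_{|\mathcal S\setminus\mathcal T|\le k}\lambda_j(L_{\mathcal S}^{-1}L)\ \le\ 1+2^{15}\,\frac{mp}{j(j+k)}. \tag{1.4}$$

The minimum is over spanning trees $\mathcal S$. The supremum is over all networks of the given size, with parallel arcs allowed, all weights, and all maximum spanning trees $\mathcal T$.

The point of (1.4) is its dependence on $k$. For $j=1$, it says that $k$ exchanges reduce the condition number to $O(mp/(k+1))$. When $k=\min\{m,p\}$ the restriction on $\mathcal S$ is void and the bound is $O(n/j)$, without the logarithm that comes from stretch. For $j=1$, this last order agrees with the one conjectured in [5] for arbitrary real matrices.

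For the DCMST preconditioner with $0\le\phi\le2$, we replace (1.3) by $1+6\rho mp$ and give corresponding bounds on the inner eigenvalues. For fixed $\phi>0$ and $\rho\ge1$, this order is best possible.

We use the following notation. The network $\mathcal G=(\mathcal N,\mathcal A)$ has no loops, $p\ge1$, and $r=\min\{m,p\}$. Node $0$ corresponds to the deleted row, and vectors $x\in R^m$ are extended by $x_0=0$. Arc $a$ has weight $\theta_a$ and length $\ell_a=1/\theta_a$. Trees are identified with their arc sets, and $\lambda_j(\mathcal S)$ stands for $\lambda_j(L_{\mathcal S}^{-1}L)$. For a set of nodes $C$, $d(C)$ is the number of ends of arcs of $\bar{\mathcal T}$ in $C$. A circulation is a vector $\xi$ with $A\xi=0$, and $E_{\mathcal H}(\xi)=\sum_{a\in\mathcal H}\ell_a\xi_a^2$.

Section 2 collects standard facts. Section 3 treats the preconditioners (1.2). The upper and lower bounds in (1.4) are proved in Sections 4 and 5. Section 6 contains the polynomial algorithm and an iteration count, and Section 7 the concluding remarks.

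## 2. The spectrum of a tree preconditioned matrix.

PROPOSITION 2.1. *Let $B$ be symmetric and $C$ symmetric positive definite. If $x^\top Bx\le Kx^\top Cx$ on a subspace of codimension at most $j-1$, then $\lambda_j(C^{-1}B)\le K$. If the reverse inequality holds on a subspace of dimension $j$, then $\lambda_j(C^{-1}B)\ge K$.*

*Proof.* Both statements follow from the Courant-Fischer theorem. □

The *stretch* of an arc with respect to a spanning tree is the length of the tree path between its ends, divided by its own length.

PROPOSITION 2.2. *Let $\mathcal S$ be a spanning tree and $W=\Theta_{\mathcal S}^{-1/2}A_{\mathcal S}^{-1}A_{\bar{\mathcal S}}\Theta_{\bar{\mathcal S}}^{1/2}$.*

*(i) $\lambda_j(\mathcal S)=1+\lambda_j(WW^\top)$, and $\sum_j(\lambda_j(\mathcal S)-1)$ is the total stretch of the arcs of $\bar{\mathcal S}$.*

*(ii) If $K\ge0$ and $E_{\mathcal S}(\xi)\le KE_{\bar{\mathcal S}}(\xi)$ for all circulations satisfying a given set of at most $j-1$ homogeneous linear equations, then $\lambda_j(\mathcal S)\le1+K$.*

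*Proof.* With $Q=A_{\mathcal S}\Theta_{\mathcal S}^{1/2}$ we have $L_{\mathcal S}=QQ^\top$ and $Q^{-1}LQ^{-\top}=I+WW^\top$. The entry $W_{fa}$ is $\pm(\ell_f/\ell_a)^{1/2}$ if $f$ lies on the tree path of $a$, and zero otherwise. This gives (i). Circulations are parametrized by $\xi_{\bar{\mathcal S}}$ and satisfy $\Theta_{\mathcal S}^{-1/2}\xi_{\mathcal S}=-W\Theta_{\bar{\mathcal S}}^{-1/2}\xi_{\bar{\mathcal S}}$. Hence (ii) follows from Proposition 2.1 applied to $W^\top W$. □

PROPOSITION 2.3. *Let the nodes of a tree carry nonnegative masses of total $w>0$, and let $h\ge0$ be an integer. One can remove at most $h$ nodes so that each remaining component has mass at most $w/(h+1)$.*

*Proof.* Root the tree. As long as possible, select a lowest node whose remaining subtree has mass greater than $w/(h+1)$, and discard that subtree. Fewer than $h+1$ nodes are selected, and they have the required property. □

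Give node $v$ the mass $1/(m+1)+d(\{v\})/(2p)$. For each $h\ge1$ we obtain a set $Z$ with $1\le|Z|\le h$ such that every component $C$ of $\mathcal T-Z$ satisfies

$$\frac{|C|}{m+1}+\frac{d(C)}{2p}\le\frac{2}{h+1}. \tag{2.1}$$

We also use the fact that $\theta_f\ge\theta_a$ whenever $f$ lies on the $\mathcal T$-path between the ends of $a$.

## 3. The maximum spanning tree and its diagonal compensation.

The next proof uses the tree partition behind Vaidya's augmented preconditioners [3]. Here the partition defines a subspace, and no arcs are added.

THEOREM 3.1. *Let $M$ be given by (1.2) with $0\le\phi\le2$, and let $1\le j\le m$. Then, with $2/0=\infty$,*

$$\lambda_j(M^{-1}L)\le\min\Big\{\frac2\phi,\ 1+\frac{4\min\{\rho,1\}\,mp}{j(j+1)}\Big\},\qquad \frac1{\lambda_{m+1-j}(M^{-1}L)}\le1+\frac{2\phi\rho mp}{j^2}. \tag{3.1}$$

*Consequently,*

$$\frac{\lambda_j(M^{-1}L)}{\lambda_{m+1-j}(M^{-1}L)}\le1+\frac{8\rho mp}{j^2}\qquad\text{and}\qquad\kappa(M^{-1}L)\le1+6\rho mp. \tag{3.2}$$

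*Proof.* Since $L_{\bar{\mathcal T}}\preceq2\,\mathrm{diag}(L_{\bar{\mathcal T}})$, we have $\phi L\preceq2M$. This gives the bound $2/\phi$.

Take $Z$ from (2.1) with $h=j$. By the arithmetic-geometric mean inequality and $j\le m$, every component $C$ satisfies

$$|C|\,d(C)\le\frac{2(m+1)p}{(j+1)^2}\le\frac{2mp}{j(j+1)}.$$

Let $x$ be constant on $Z$, which imposes at most $j-1$ equations. Let $e_C$ be the contribution to $x^\top L_{\mathcal T}x$ of the tree arcs with an end in $C$. These arc sets are disjoint, so $\sum_Ce_C\le x^\top L_{\mathcal T}x$.

Consider $a=(v,w)\in\bar{\mathcal T}$. If its tree path meets $Z$, first at $z$ and last at $z'$, then $x_v-x_w=(x_v-x_z)+(x_{z'}-x_w)$. The subpath from $v$ to $z$ is empty if $v\in Z$. Otherwise it has at most $|C|$ arcs, each with an end in the component $C$ of $v$. The same holds for $w$. Every arc $f$ of the path satisfies $\theta_a\le\min\{\rho,1\}\theta_f$. By the Cauchy-Schwarz inequality,

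$$\theta_a(x_v-x_w)^2\le2\min\{\rho,1\}\sum_C|C\cap\{v,w\}|\,|C|\,e_C.$$

This also holds when the path avoids $Z$, for it then lies in one component. Summing over $a$ gives

$$x^\top L_{\bar{\mathcal T}}x\le2\min\{\rho,1\}\sum_Cd(C)|C|e_C.$$

Since $M\succeq L_{\mathcal T}$, Proposition 2.1 yields the first part of (3.1).

Next apply Proposition 2.3 with $h=j-1$, mass $0$ at node $0$, and mass $1/m+d(\{v\})/(2p)$ at every other node $v$. Remove node $0$ together with the selected nodes. Each remaining component satisfies $|C|d(C)\le2mp/j^2$. Let $x$ vanish at the removed nodes, which imposes at most $j-1$ equations. Then $x_v^2\le|C|e_C/\min_{f\in\mathcal T}\theta_f$ for $v\in C$, so

$$x^\top\mathrm{diag}(L_{\bar{\mathcal T}})x\le\rho\sum_Cd(C)|C|e_C\le\frac{2\rho mp}{j^2}\,x^\top Lx.$$

Proposition 2.1, applied to $L^{-1}M$, gives the second part of (3.1).

Finally, $\phi\lambda_j(M^{-1}L)\le2$, so the ratio in (3.2) is at most $\lambda_j(M^{-1}L)+4\rho mp/j^2$. Both inequalities in (3.2) follow. □

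## 4. Eigenvalues after $k$ arc exchanges.

THEOREM 4.1. *Let $1\le j\le r$ and $0\le k\le r$. For all positive weights and every maximum spanning tree $\mathcal T$, there is a spanning tree $\mathcal S$ with $|\mathcal S\setminus\mathcal T|\le k$ and*

$$\lambda_j(\mathcal S)\le1+2^{15}\frac{mp}{j(j+k)}.$$

We cut $\mathcal T$ into at most $k+1$ pieces. The arcs that reconnect them are read off from an optimal solution of an auxiliary nonconvex flow problem. The second order optimality condition of that problem gives the eigenvalue bound.

### 4.1. Cutting the tree.

Let $\mathcal F\subseteq\mathcal T$ be a spanning forest. We call its components *pieces*, and suppose that each has a distinguished node, its *center*. An arc $a\notin\mathcal F$ is a *cross arc* if its ends lie in different pieces. In that case, let $P_a$ be the union of the two $\mathcal F$-paths from its ends to their centers. For any other $a\notin\mathcal F$, let $P_a$ be the $\mathcal F$-path between its ends.

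Cutting each path between distinguished nodes at its lightest arc, as we do next, is a device used by Mądry [9]. A related tree decomposition appears in [13].

LEMMA 4.2. *Let $1\le k\le r$, $\Lambda=8m/k$ and $\Gamma=9p/k$. The forest $\mathcal F$ and its centers can be chosen with at most $k+1$ pieces and*

$$\sum_{f\in P_a}\ell_f\le\Lambda\ell_a\quad(a\notin\mathcal F),\qquad|\{a:f\in P_a\}|\le\Gamma\quad(f\in\mathcal F). \tag{4.1}$$

*Proof.* Take $Z$ from (2.1) with $h=\lfloor k/2\rfloor+1$. Add to $Z$ the nodes of degree at least three in the smallest subtree of $\mathcal T$ containing $Z$. Now $|Z|\le2h-1\le k+1$, and each component $C$ of $\mathcal T-Z$ satisfies

$$|C|\le\frac{4(m+1)}{k+1}\le\frac{4m}k,\qquad d(C)\le\frac{8p}k.$$

The subtree is the union of $|Z|-1$ arc-disjoint paths, called *links*, whose ends are in $Z$ and whose interior nodes are not. The intersection of a component $C$ with this subtree is connected and avoids $Z$. Hence $C$ meets at most one link.

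Delete an arc of least weight from each link, and let $\mathcal F$ be the rest of $\mathcal T$. Each piece contains exactly one node of $Z$, which we take as its center.

A path to a center has at most $4m/k$ arcs, so $|P_a|\le\Lambda$. For the first inequality it remains to show that $\theta_f\ge\theta_a$ for $f\in P_a$. This is clear unless $a$ is a cross arc.

Let $v$ be an end of a cross arc $a$. Follow the $\mathcal T$-path of $a$ from $v$ up to the node $v'$ at which it first takes a deleted arc $f'$. (If $a\in\mathcal T$, then $f'=a$ and $v'=v$.) The arcs traversed, and $f'$ itself, have weight at least $\theta_a$. The path from $v'$ to its center lies in the link of $f'$, so its arcs have weight at least $\theta_{f'}$. The union of these two paths contains the path from $v$ to its center.

For $f\in\mathcal F$, let $\mathcal N_f$ be the set of nodes that $f$ separates from their center. Then $f\in P_a$ exactly when $a$ has one end in $\mathcal N_f$ and the other outside. The set $\mathcal N_f$ lies in a single component $C$. It therefore meets at most $d(C)$ arcs of $\bar{\mathcal T}$ and at most one deleted arc, and $d(C)+1\le\Gamma$. □

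Reversing arcs does not change the matrices $L_{\mathcal H}$, so we direct $\mathcal F$ toward the centers. For $f\in P_a$, put $\sigma_{fa}=1$ if $a$ enters $\mathcal N_f$ and $\sigma_{fa}=-1$ if it leaves. Every circulation satisfies

$$\xi_f=\sum_{a:\,f\in P_a}\sigma_{fa}\xi_a\qquad(f\in\mathcal F). \tag{4.2}$$

Let $\mathcal X$ be the set of cross arcs, so that $q=|\mathcal X|\le p+k\le2p$. Let $\hat{\mathcal G}$ be the connected network whose nodes are the pieces and whose arc set is $\mathcal X$. If $\hat{\mathcal S}$ is a spanning tree of $\hat{\mathcal G}$, then $\mathcal F\cup\hat{\mathcal S}$ is a spanning tree of $\mathcal G$ with at most $k$ arcs outside $\mathcal T$.

### 4.2. An auxiliary flow problem.

Assume that there are at least two pieces. Fix an integer $t$ with $1\le t\le p$, and put

$$s=\frac{8p}{t}\ge8,\qquad R=16s,\qquad b_v=\frac{ts}{2q}\deg(v)\ge2\deg(v),$$

where $v$ ranges over the nodes of $\hat{\mathcal G}$. Thus $\sum_vb_v=ts$.

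Call a flow $u=(u_a)_{a\in\mathcal X}$ *feasible* if $|u_a|\le s$ for all $a$ and the net outflow at each node $v$ of $\hat{\mathcal G}$ is congruent to $b_v$ modulo $s$. The feasible set is compact. It is also nonempty: subtract $ts$ from one supply, route the resulting balanced supplies, and reduce each arc flow modulo $s$.

Define

$$g(y)=\begin{cases}0,&y\le0,\\ y^2/2,&0\le y\le1,\\ y-1/2,&y\ge1,\end{cases}$$

and let $\psi$ be the function of period $R$ with $\psi(y)=y-y^2/R$ on $[0,R]$. It is Lipschitz with constant $1$. For $f\in\mathcal F$, put

$$I_f=\{a\in\mathcal X:f\in P_a\},\qquad y_f^\pm(u)=\sum_{a\in I_f}g(\pm\sigma_{fa}u_a).$$

From now on, $u$ is a feasible flow that minimizes

$$J(u)=3\Lambda\sum_{a\in\mathcal X}\ell_a\,\psi\big(g(|u_a|)\big)+\sum_{f\in\mathcal F}\ell_f\Big(\psi\big(y_f^+(u)\big)+\psi\big(y_f^-(u)\big)\Big),$$

and $\mathcal U=\{a\in\mathcal X:|u_a|>1\}$.

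It is classical that concave costs lead to flows supported on forests [15], and the first sum serves a similar purpose. The second sum accounts for the many cross arcs that may share a path inside a piece.

LEMMA 4.3. *Every $a\in\mathcal X$ satisfies $|u_a|\le3s/4$, and hence $|u_a|\le3\,\mathrm{dist}(u_a,s\mathbb Z)$. The spanning subgraph of $\hat{\mathcal G}$ with arc set $\mathcal U$ has at most $t$ components.*

*Proof.* Suppose that $|u_a|>3s/4$, and replace $u_a$ by $u_a-s\,\mathrm{sign}(u_a)$. The flow remains feasible. The value $g(|u_a|)$ falls by at least $s/2$, and $\psi'\ge7/8$ on $(0,s)$. So the first part of $J$ falls by at least $\frac{21}{16}s\Lambda\ell_a$.

For $f\in P_a$, the absolute changes in $y_f^+$ and $y_f^-$ add up to at most $|u_a|+(s-|u_a|)=s$. By (4.1), the second part of $J$ rises by at most $s\Lambda\ell_a$. This contradicts optimality.

For each component of $\mathcal U$, consider its total supply minus its net outflow. This number is a multiple of $s$. It is positive, because $b_v\ge2\deg(v)>0$ and arcs between components have $|u_a|\le1$. These numbers add up to $ts$, so there are at most $t$ of them. □

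For a vector $\xi$ indexed by $\mathcal X$, the derivative of $y_f^\pm$ at $u$ in the direction $\xi$ is

$$Y_f^\pm(\xi)=\pm\sum_{a\in I_f}g'(\pm\sigma_{fa}u_a)\,\sigma_{fa}\xi_a.$$

Call the linear form $Y_f^\pm$ *critical* if $y_f^\pm(u)$ is a positive multiple of $R$.

LEMMA 4.4. *If $\xi$ is a circulation of $\hat{\mathcal G}$ on which all critical forms vanish, then*

$$3\Lambda E_{\mathcal U}(\xi)+\sum_{f\in\mathcal F}\ell_f\big(Y_f^+(\xi)^2+Y_f^-(\xi)^2\big)\le\frac52\Lambda R\,E_{\mathcal X\setminus\mathcal U}(\xi). \tag{4.3}$$

*Proof.* By Lemma 4.3, $u+\tau\xi$ is feasible for small $|\tau|$. Consider one term of $J(u+\tau\xi)$. Let $y(\tau)$ be the argument of $\psi$ in it, and let $I$, equal to $\{a\}$ or to $I_f$, be the set of arcs involved.

The functions $g(\pm\,\cdot)$ and $g(|\cdot|)$ are convex, their derivatives are Lipschitz with constant $1$, and they are affine near $u_a$ when $a\in\mathcal U$. Hence, for small $|\tau|$,

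$$y(\tau)=y(0)+\tau y'(0)+\eta(\tau),\qquad0\le\eta(\tau)\le\frac{\tau^2}2\sum_{a\in I\setminus\mathcal U}\xi_a^2.$$

If $y(0)$ is not a multiple of $R$, then $\psi$ is quadratic near $y(0)$, with $|\psi'|\le1$ and $\psi''=-2/R$. Therefore

$$\frac{\psi(y(\tau))+\psi(y(-\tau))}2-\psi(y(0))\le\tau^2\Big(\frac12\sum_{a\in I\setminus\mathcal U}\xi_a^2-\frac{y'(0)^2}R\Big)+O(|\tau|^3). \tag{4.4}$$

If $y(0)$ is a multiple of $R$, then $y'(0)=0$. For $y(0)=0$ this holds because $y(\tau)\ge0$. A positive multiple can occur only in the second sum of $J$, and there it holds by hypothesis. So in this case (4.4) follows from the Lipschitz property of $\psi$.

Multiply (4.4) by the coefficient of the term in $J$, and sum over all terms. The left side is nonnegative by optimality. The coefficients of the terms involving a given arc $a$ add up to $3\Lambda\ell_a+2\sum_{f\in P_a}\ell_f\le5\Lambda\ell_a$. In the first sum of $J$, the term of an arc $a\in\mathcal U$ has $y'(0)^2=\xi_a^2$. Dividing by $\tau^2$ and letting $\tau\to0$ gives (4.3). □

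The next lemma bounds the number of independent critical forms by $t$, however large $k$ may be.

LEMMA 4.5. *The critical forms span a space of dimension $\nu\le t-1$.*

*Proof.* For a node $v$ of $\hat{\mathcal G}$, let $\pi_v$ be the sum of $|u_a|$ over the cross arcs at $v$. We first show that

$$\nu R\le\sum_{v:\,\pi_v\ge R}\pi_v. \tag{4.5}$$

Fix a piece $v$ and a sign. For $f$ in this piece, $\sigma_{fa}$ depends only on whether the cross arc $a$ enters or leaves the piece. Thus $y_f^\pm(u)$ is the total mass of $I_f$ for masses $\gamma_a=g(\pm\sigma_{fa}u_a)\ge0$ that do not depend on $f$. The coefficient of $\xi_a$ in $Y_f^\pm$, for $a\in I_f$, is also independent of $f$, and it vanishes when $\gamma_a=0$.

Any two sets $I_f$ of the piece are nested or disjoint. Take the distinct sets that belong to critical forms, and remove from each the others that it contains. The remainders are disjoint, and their masses are nonnegative multiples of $R$. Each critical form is a sum of the forms supported on these remainders, and a remainder of mass zero contributes the zero form.

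The rank for this piece and sign is therefore at most $\sum_a\gamma_a/R$. Adding the two signs, the rank for the piece is at most $\lfloor\pi_v/R\rfloor$. This proves (4.5).

Let $\mathcal U_0$ be a maximal forest in $\mathcal U$, and put $c=|\mathcal U\setminus\mathcal U_0|$. The circulations supported on $\mathcal U$ form a space of dimension $c$. By (4.3), the only one on which all critical forms vanish is zero. Hence $c\le\nu$.

Let $\beta_v$ be $b_v$ plus the sum of $|u_a|$ over the arcs of $\mathcal X\setminus\mathcal U_0$ at $v$. By Lemma 4.3 and $2q\le ts/2$,

$$\sum_v\beta_v\le ts+2q+\frac32cs\le\frac32s(t+\nu). \tag{4.6}$$

Root each tree of $\mathcal U_0$, regarding isolated nodes as trees. Let $\omega_v$ be the smaller of $s/4$ and the sum of $\beta$ over the subtree of $v$. Suppose that $a\in\mathcal U_0$ joins $v$ to its parent. Adding the congruences over the subtree of $v$ shows that $\mathrm{dist}(u_a,s\mathbb Z)$ is at most the sum of $\beta$ over that subtree. Lemma 4.3 then gives $|u_a|\le3\omega_v$.

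Put

$$\delta_v=\beta_v+\sum_{w\text{ child of }v}\omega_w-\omega_v.$$

We have $\delta_v\ge0$, because $y\mapsto\min\{s/4,y\}$ is subadditive on $[0,\infty)$. The terms $\omega$ cancel in $\sum_v\delta_v$ except at the roots, so $\sum_v\delta_v\le\sum_v\beta_v$. Moreover,

$$\pi_v\le\beta_v+3\sum_{w\text{ child of }v}\omega_w+3\omega_v\le3\delta_v+6\omega_v\le3\delta_v+\frac32s.$$

If $\pi_v\ge R=16s$, this implies $\pi_v\le4\delta_v$. Now (4.5) and (4.6) give $16s\nu\le6s(t+\nu)$. Thus $\nu\le3t/5<t$. □

### 4.3. Reconnecting the pieces.

*Proof of Theorem 4.1.* If $k<j$, take $\mathcal S=\mathcal T$. Theorem 3.1 with $\phi=0$ gives

$$\lambda_j(\mathcal T)-1\le\frac{4mp}{j(j+1)}\le\frac{8mp}{j(j+k)}.$$

Let $k\ge j$, and take $\mathcal F$ from Lemma 4.2. If there is only one piece, then $\mathcal F=\mathcal T$. In this case (4.1), (4.2) and the Cauchy-Schwarz inequality give $E_{\mathcal T}\le\Lambda\Gamma E_{\bar{\mathcal T}}$ on all circulations. This suffices, since $\Lambda\Gamma=72mp/k^2$.

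Otherwise apply Section 4.2 with $t=\lceil j/2\rceil$. Extend a maximal forest $\mathcal U_0$ of $\mathcal U$ to a spanning tree $\mathcal U_0\cup\mathcal U_1$ of $\hat{\mathcal G}$. By Lemma 4.3, $|\mathcal U_1|\le t-1$. Put

$$\mathcal S=\mathcal F\cup\mathcal U_0\cup\mathcal U_1,\qquad\mathcal O=\mathcal A\setminus(\mathcal F\cup\mathcal U).$$

Then $\mathcal S$ is a spanning tree with $|\mathcal S\setminus\mathcal T|\le k$.

Let $\xi$ be a circulation of $\mathcal G$ that is zero on $\mathcal U_1$ and on which all critical forms vanish. By Lemma 4.5, this imposes at most $2t-2\le j-1$ independent equations. The restriction of $\xi$ to $\mathcal X$ is a circulation of $\hat{\mathcal G}$, so (4.3) applies.

We have

$$Y_f^+(\xi)-Y_f^-(\xi)=\sum_{a\in I_f}g'(|u_a|)\,\sigma_{fa}\xi_a,$$

where $g'(|u_a|)$ lies in $[0,1]$ and equals $1$ on $\mathcal U$. Thus (4.2) can be written as

$$\xi_f=Y_f^+(\xi)-Y_f^-(\xi)+\sum_{a\in\mathcal O:\,f\in P_a}c_{fa}\xi_a,\qquad|c_{fa}|\le1.$$

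By the Cauchy-Schwarz inequality and (4.1),

$$E_{\mathcal F}(\xi)\le3\sum_{f\in\mathcal F}\ell_f\big(Y_f^+(\xi)^2+Y_f^-(\xi)^2\big)+3\Lambda\Gamma E_{\mathcal O}(\xi).$$

Since $\xi$ is zero on $\mathcal U_1$, we have $E_{\mathcal S}(\xi)\le E_{\mathcal F}(\xi)+E_{\mathcal U}(\xi)$ and $E_{\mathcal O}(\xi)\le E_{\bar{\mathcal S}}(\xi)$. Using (4.3), $\Lambda\ge1$ and $\mathcal X\setminus\mathcal U\subseteq\mathcal O$, we obtain

$$E_{\mathcal S}(\xi)\le\Lambda\Big(\frac{15}2R+3\Gamma\Big)E_{\bar{\mathcal S}}(\xi).$$

Here $R\le256p/j$, $\Gamma\le9p/j$ and $\Lambda\le16m/(j+k)$. The factor is therefore at most $31152\,mp/(j(j+k))$. Proposition 2.2(ii) completes the proof. □

COROLLARY 4.6. *Let $K\ge2^{15}n$. At most $2^{15}mp/K$ exchanges turn any maximum spanning tree into a tree $\mathcal S$ with $\kappa(L_{\mathcal S}^{-1}L)\le1+K$.*

*Proof.* Apply Theorem 4.1 with $j=1$ and $k=\lfloor2^{15}mp/K\rfloor\le mp/n\le r$, and use $\lambda_m(\mathcal S)\ge1$. □

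## 5. Lower bounds.

The networks in the next two theorems consist of blocks that share only node $0$. A *bundle* is a set of parallel arcs of $\bar{\mathcal T}$. If a construction uses fewer than $m$ tree arcs, we attach pendant arcs of weight $1$ to node $0$. If it uses fewer than $p$ nontree arcs, we enlarge one bundle.

THEOREM 5.1. *Let $m,p\ge1$, $1\le j\le r$ and $0\le k\le r$. There is a network of this size, with $\Theta=I$ and a maximum spanning tree $\mathcal T$, such that every spanning tree $\mathcal S$ with $|\mathcal S\setminus\mathcal T|\le k$ satisfies*

$$\lambda_j(\mathcal S)\ge1+\frac{mp}{64\,j(j+k)}.$$

*If $j=1$ and $4(k+1)\le r$, the same lower bound holds for $\kappa(L_{\mathcal S}^{-1}L)$.*

*Proof.* The matrix $W$ of Proposition 2.2 is block diagonal. It suffices to find $j$ blocks whose matrices have squared spectral norm at least $mp/(64j(j+k))$.

Suppose first that $4(j+k)\le r$. Put

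$$h=\lfloor k/j\rfloor+1,\qquad N=4jh\le4(j+k),\qquad\alpha=\lfloor m/N\rfloor,\qquad\beta=\lfloor p/N\rfloor.$$

Take $2j$ blocks, each a ring of $2h$ sections. Every section joins two consecutive ring nodes by a bundle of $\beta$ arcs. In all sections but one of each ring, the two nodes are also joined by a path of $\alpha$ arcs of $\mathcal T$.

Since $k/h<j$, at least $j$ blocks contain at most $h-1$ arcs of $\mathcal S\setminus\mathcal T$. Consider such a block. As $\mathcal S$ has no cycle, there is a section within which $\mathcal S$ does not connect the two ring nodes. The arcs of its bundle lie outside $\mathcal S$, and their common $\mathcal S$-path crosses all the other $2h-1$ sections. At least $h$ of these contain no arc of $\mathcal S\setminus\mathcal T$, so they are crossed along their paths of $\alpha$ arcs.

Hence $W$ has, in this block, an $h\alpha\times\beta$ submatrix of rank one with entries $\pm1$. Its squared norm is

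$$h\alpha\beta\ge\frac{hmp}{4N^2}=\frac{mp}{16jN}\ge\frac{mp}{64j(j+k)}.$$

The blocks use fewer than $m$ tree arcs. So there is a pendant arc, $W$ has a zero row, and $\lambda_m(\mathcal S)=1$. This gives the statement about $\kappa$.

Now suppose that $4(j+k)>r$, and take $j$ blocks. If $m\ge p$, each is a path of $\lfloor m/j\rfloor$ tree arcs closed by a bundle of one arc. Every spanning tree leaves out, in each block, an arc whose tree path has $\lfloor m/j\rfloor$ arcs. If $m<p$, each block is one tree arc parallel to a bundle of $\lfloor p/j\rfloor$ arcs. In both cases every block has squared norm at least

$$\frac{\max\{m,p\}}{2j}=\frac{mp}{2jr}\ge\frac{mp}{8j(j+k)}.\qquad\square$$

Ties between weights are not essential here. Lowering the nontree weights slightly makes $\mathcal T$ the unique maximum spanning tree and changes the eigenvalues arbitrarily little.

We turn to the sharpness of Theorem 3.1.

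THEOREM 5.2. *Let $0<\phi\le2$, $\rho\ge1$ and $1\le j\le\min\{m/2,p\}$. There is a weighted network with these values of $m$, $p$ and $\rho$ for which the matrix (1.2) satisfies*

$$\frac{\lambda_j(M^{-1}L)}{\lambda_{m+1-j}(M^{-1}L)}\ge\frac{\phi\rho mp}{6j^2}.$$

*Proof.* Put $\alpha=\lfloor m/j\rfloor\ge2$ and $\beta=\lfloor p/j\rfloor$. Take $j$ paths of $\alpha$ tree arcs starting at node $0$. The first $\alpha-1$ arcs of each path have weight $1$. The last has weight $\rho$ and is parallel to a bundle of $\beta$ arcs of weight $\rho$. Both $L$ and $M$ are block diagonal.

The unit vector $x$ at the end of a path has $x^\top Lx\ge\frac12x^\top Mx$. Hence $\lambda_j(M^{-1}L)\ge1/2$.

Next let $x$ rise linearly from $0$ to $1$ along the first $\alpha-1$ arcs of a path, equal $1$ at its last node, and vanish elsewhere. Then $x^\top Lx=1/(\alpha-1)$ and $x^\top Mx\ge2\phi\rho\beta$. Hence $\lambda_j(L^{-1}M)\ge2\phi\rho\beta(\alpha-1)$. The result follows from $\alpha-1\ge m/(3j)$ and $\beta\ge p/(2j)$. □

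The dependence on $\rho$ matters even on the central path. Consider an MCNF problem with nodes $0,1,2$, arcs $(0,1)$ and $(1,0)$ of cost $1$, and two arcs $(1,2)$ of cost $0$. All capacities are $1$, and one unit must be sent from node $1$ to node $2$.

At the central point with parameter $\mu$, the last two arcs carry flow $1/2$ and have weight $1/(8\mu)$. The first two carry the flow $\zeta\sim\mu$ determined by $\mu/\zeta-\mu/(1-\zeta)=1$, and have weight $\theta\sim\mu$. The vectors $(x_1,x_2)=(1,1)$ and $(0,1)$ give

$$\kappa(M^{-1}L)\ge\frac{\phi}{4(1+\phi)\mu\theta}\sim\frac{\phi}{4(1+\phi)\mu^2}\qquad(\mu\to0).$$

Thus the uniform boundedness asserted in [7, Corollary 5.3] fails on this degenerate problem for every fixed $\phi\in(0,2]$. For $\phi=0$, uniform boundedness does hold, by [11] or by (3.1).

## 6. Computational consequences.

The proof of Theorem 4.1 minimizes a nonconvex function and does not provide a polynomial algorithm. At the price of a logarithm, the pieces can be reconnected by a low-stretch tree instead.

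We use the following result of Hajiaghayi [6, inequality (2), with demands $1/\ell_a$]. Given a connected multigraph with $N\ge2$ nodes, $q$ arcs and positive rational lengths, one can compute in deterministic polynomial time a spanning tree of total stretch at most $C_0q\lceil\log_2(2N)\rceil$, where $C_0$ is an absolute constant.

THEOREM 6.1. *For rational weights and $1\le k\le r$, one can compute in polynomial time a spanning tree $\mathcal S$ with $|\mathcal S\setminus\mathcal T|\le k$ such that, for all $j$ simultaneously,*

$$\lambda_j(\mathcal S)\le1+O\Big(\frac{mp\log(k+1)}{jk}\Big).$$

*Proof.* The construction in Lemma 4.2 takes polynomial time. Apply the cited algorithm to $\hat{\mathcal G}$ to obtain $\hat{\mathcal S}$, taking $\hat{\mathcal S}=\emptyset$ if there is only one piece. Put $\mathcal S=\mathcal F\cup\hat{\mathcal S}$.

A nontree arc within a piece has stretch at most $\Lambda$. Let $a\notin\mathcal S$ be a cross arc whose $\hat{\mathcal S}$-path is $a_1,\dots,a_i$. Its $\mathcal S$-path is contained in the union of $P_a$ and the sets $\{a_l\}\cup P_{a_l}$. By (4.1), this path has length at most $\Lambda\ell_a+(\Lambda+1)\sum_l\ell_{a_l}$.

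The total stretch of $\bar{\mathcal S}$ is therefore at most

$$\Lambda p+(\Lambda+1)C_0q\lceil\log_2(2k+2)\rceil=O\big(mp\log(k+1)/k\big).$$

The result follows from Proposition 2.2(i). □

Using this tree when $k\ge j$, and $\mathcal T$ otherwise, attains the order in (1.4) up to a factor $O(\log(k+2))$.

COROLLARY 6.2. *Let $1\le k\le r$, $0<\varepsilon<1$ and $\omega=\ln(2/\varepsilon)$. There is a spanning tree within $k$ exchanges of $\mathcal T$ with which the PCG algorithm, in exact arithmetic, reduces the $L$-norm of the error in (1.1) by the factor $\varepsilon$ in*

$$O\Big(\omega+\min\big\{(mp\,\omega^2)^{1/4},\ (mp\,\omega^2/k)^{1/3}\big\}\Big)$$

*iterations.*

*Proof.* Let $j$ be the ceiling of the minimum, so that $j^3(j+k)\ge mp\,\omega^2$. At most $r$ eigenvalues differ from $1$, so if $j>r$ the algorithm terminates within $j$ iterations.

Otherwise take $\mathcal S$ from Theorem 4.1. All eigenvalues are at least $1$. By the estimate of Axelsson and Lindskog [1] (see [14, Theorem 2.5]), $j-1+\lceil\frac\omega2\sqrt{\lambda_j(\mathcal S)}\,\rceil$ iterations suffice. This number is $O(j+\omega)$. □

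## 7. Concluding remarks.

Formula (1.4) compares two ways of improving on the MST bound in the worst case. Setting aside $j-1$ outlying eigenvalues gains a factor of order $j^2$. Exchanging $k$ arcs gains a further factor of order $1+k/j$, and no choice of exchanges gains more. Diagonal compensation bounds the top of the spectrum by $2/\phi$, but it can create arbitrarily small eigenvalues when $\rho$ is large.

We have not optimized the constants, and we report no computational experiments. Two questions are left open here. The first is whether the logarithm can be avoided by a polynomial algorithm. The second is whether, for a given $k$, one tree satisfies the upper bound in (1.4) for all $j$ at once.
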